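# Sharp Bounds on Win Statistics with Equivalence Margins under Clinically Negligible Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In clinical trials with prioritized time-to-event endpoints, equivalence margins are meant to keep small differences from driving win statistics. In this paper, we determine how much protection they can give. Suppose that treatment delays no patient's $l$th event by more than $\varepsilon_l$, and let $\zeta_l$ be the margin. With $L$ endpoints, $0<3\varepsilon_l\le\zeta_l$ and a time horizon of at least three times each margin, the largest possible net benefit is exactly $1-3/2^{L+1}$, however small the $\varepsilon_l$ are. We then allow the score of a pair to be modified whenever some absolute difference lies within $m\varepsilon_l$ of its margin, where $m$ is an integer, $3m\varepsilon_l\le\zeta_l$, and the horizon is at least four times each margin. Over all monotone antisymmetric scores of this kind, the smallest worst case is exactly $(1-3/2^{L+1})/m$. An explicit score attains this value and admits inverse-probability-of-censoring weighting (IPCW) adjustment. In contrast, both the best average and the minimum over the margins in the same range have a worst case of order $\min\{1,\log(L+1)/m\}$. An example with scheduled tumor assessments illustrates the results.

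## 1 Introduction

In many clinical trials, efficacy is judged on several endpoints of unequal importance. Win statistics compare a treated patient with a control patient on these endpoints in order of priority, until one endpoint separates them. Let $\pi_t$ and $\pi_c$ be the probabilities that the treated patient and the control patient win. Three summaries are in common use [1–3]:

- Win ratio: $WR=\pi_t/\pi_c$
- Net benefit: $NB=\pi_t-\pi_c$
- Win odds: $WO=(1+NB)/(1-NB)$

A difference can be required to exceed a threshold before it decides a comparison [2, 4]. Cui et al. [5] combined such equivalence margins with a fixed time horizon and developed IPCW estimation and inference. Their motivation is that a small difference may be noise or may be of no value to patients. They recommend setting the margin at the minimum clinically important difference or, for progression-free survival (PFS), basing it on the interval between assessments. Other recent work has improved estimation under censoring [6, 7] and placed several thresholds in one rule [8]. Closest to our question, Li et al. [9] proposed the smallest net benefit over a range of thresholds as a conservative estimand.

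A margin applies to the difference between two patients, whereas a treatment effect or a recording error acts on one patient. These two kinds of comparison can disagree [10], and small differences in assessment times are known to bias PFS analyses [11]. To our knowledge, however, three questions about margins have not been answered.

First, how large can win statistics be when no patient gains as much as a margin? Take margins of 2 months for overall survival (OS) and PFS, with OS first and a horizon of 24 months. Let the control outcomes (OS, PFS) be uniform on
$$(8,5),\quad(8,7),\quad(10,1),\quad(10,3)\ \text{months},$$
and let treatment add one day to every event time. Of the 16 possible pairs, treatment wins 10, ties 6 and loses none. Theorem 1 gives the exact worst case for any number of endpoints and a sufficiently long horizon. It shows that this net benefit of $5/8$ is the largest possible here.

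Second, does examining a range of margins, as in [5, 9], remove the problem? Theorem 2 constructs a negligible effect that is favorable at every margin in the range simultaneously. For a fixed range of half-width at most a third of the margin, the resulting net benefit tends to one as endpoints are added.

Lastly, how much better can any pairwise score do? Theorem 3 gives a lower bound for all monotone antisymmetric scores that keep the original verdict outside such a range. An explicit score attains the bound when each half-width is a common integer multiple of the negligible gain and is at most a third of the margin. Its worst case stays below the reciprocal of that multiple for any number of endpoints.

The comparison rule is a lexicographic semiorder, whose intransitivity was studied by Tversky [12]. Our upper bound uses the weight-shifting argument of Motzkin and Straus [13], and its one-endpoint case follows directly from their theorem. Extremal combinatorics was applied to pairs of i.i.d. variables by Katona [14] and by Alon and Yuster [15]. The optimal score adapts the ideas of dithering [16] and smoothing with a shared random offset [17]. The geometric margin distributions in Theorem 2 resemble the equalizing strategies for online algorithms in [18].

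Section 2 treats fixed margins and ranges of margins, and Section 3 presents the minimax score and its IPCW adjustment. Numerical values and an example follow in Sections 4 and 5, and limitations are discussed in Section 6. Proofs are in the Supplementary Material.

## 2 Worst-Case Win Statistics under Negligible Effects

We begin with notation. Let $X,Y\in[0,\tau]^L$ be the prioritized event times of independent patients from the treatment and control groups, truncated at the horizon $\tau>0$. Inequalities between vectors are coordinatewise.

For margins $\zeta=(\zeta_1,\dots,\zeta_L)\ge0$ and $d\in\mathbb R^L$, let $W_\zeta(d)$ be the sign of the first $d_l$ with $|d_l|>\zeta_l$, and $0$ if there is none. The estimands of [5] are
$$\pi_t=P\{W_\zeta(X-Y)=1\},\qquad \pi_c=P\{W_\zeta(X-Y)=-1\},\qquad NB_\zeta=E\,W_\zeta(X-Y).$$

Fix $\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)\ge0$. We call the effect *negligible* if the two distributions admit a coupling $(X^\circ,Y^\circ)$ with $X^\circ\le Y^\circ+\varepsilon$. Let $\mathcal N$ be the set of such pairs of distributions. A *shift* is a member of $\mathcal N$ in which $X$ is distributed as $Y+\varepsilon$. We say that the endpoints are *independent* if $Y_1,\dots,Y_L$ are.

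A *score* is a Borel function $K:[0,\tau]^L\times[0,\tau]^L\to[-1,1]$ that satisfies $K(x,y)=-K(y,x)$ and is nondecreasing in $x$. Thus it treats the groups symmetrically and never penalizes a later event. Its worst case is
$$S(K)=\sup_{\mathcal N}E\,K(X,Y).$$
We write $S_{\rm ind}(K)$ for the supremum restricted to independent endpoints.

**Remark 1** The class $\mathcal N$ contains every treatment that delays no patient's $l$th event by more than $\varepsilon_l$. It also covers a treatment with no effect, when the $l$th event is recorded with a delay in $[0,\varepsilon_l]$ that may depend on the group and the outcomes. The choice $\varepsilon_l=0$ then represents an endpoint, such as death, that is dated exactly.

### 2.1 Bounding win statistics with fixed equivalence margins.

Assume that
$$\varepsilon\ne0\quad\text{and, for each } l,\quad \varepsilon_l=0\ \text{ or }\ 0<\varepsilon_l<\zeta_l. \tag{1}$$
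Put $k_0=1$. For $l\ge1$, put $k_l=1$ if $\varepsilon_l=0$, and $k_l=\lceil(\zeta_l+\varepsilon_l)/(\zeta_l-\varepsilon_l)\rceil$ otherwise. Define
$$B(\varepsilon)=1-\frac{k_L+1}{2k_1k_2\cdots k_L}. \tag{2}$$
The upper bounds below hold for every horizon. For equality we use the condition
$$\tau>(k_{l-1}k_l-1)(\zeta_l-\varepsilon_l)+\varepsilon_l,\qquad l=1,\dots,L. \tag{3}$$

**Theorem 1.** *Assume (1).*

*(i) Every negligible effect has $NB_\zeta\le B(\varepsilon)$. Under (3), some shift has $\pi_t=B(\varepsilon)$ and $\pi_c=0$.*

*(ii) Every negligible effect with independent endpoints has*
$$NB_\zeta\le1-\prod_{l=1}^L\frac{k_l+1}{2k_l}.$$
*Under (3), a shift with independent endpoints attains equality.*

*(iii) Let $M=k_1\cdots k_{L-1}$. Every negligible effect has $\pi_t\le1-1/(2M)$. As $\tau\to\infty$, there are shifts with $\pi_t\to1-1/(2M)$ and $\pi_t+\pi_c\to1$.*

Suppose that $0<3\varepsilon_l\le\zeta_l$ and $\tau\ge3\zeta_l$ for all $l$. Then $k_1=\dots=k_L=2$ and (3) holds, so
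$$\max_{\mathcal N}NB_\zeta=1-\frac3{2^{L+1}},\qquad \max_{\mathcal N}WO=\frac{2^{L+2}}3-1.$$
Neither value decreases as $\varepsilon$ shrinks. By (i), the win ratio can be infinite. By (iii), its largest limiting value as the horizon grows and ties vanish is $2^L-1$.

**Remark 2** If the negligible gain can equal the margin, no bound below one holds in general. Let $L=2$, $\varepsilon=\zeta\in(0,\tau)^2$ and $Y=(\eta U,\eta(1-U))$, with $U$ uniform on $[0,1]$ and $\eta>0$ small. Under the shift, a treated patient with the larger $U$ wins on the first endpoint. One with the smaller $U$ ties there and wins on the second. Hence $NB_\zeta=1$.

### 2.2 Bounding win statistics with a range of equivalence margins.

Margins are rarely known precisely. For an integer $m\ge1$, consider the range
$$\mathcal Z=\{z:\ |z_l-\zeta_l|<m\varepsilon_l,\ l=1,\dots,L\},$$
and assume that
$$0<3m\varepsilon_l\le\zeta_l\quad\text{and}\quad\tau\ge4\zeta_l,\qquad l=1,\dots,L. \tag{4}$$
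One may report $\inf_{z\in\mathcal Z}NB_z$, as in [9]. One may instead average over a distribution $\mu$ on $\mathcal Z$, which amounts to using the score $K_\mu(x,y)=\int W_z(x-y)\,\mu(dz)$.

**Theorem 2.** *Assume (4).*

*(i) For every $\theta>1$, there is a shift with independent endpoints such that, simultaneously for all margins $z\in\mathcal Z$,*
$$\pi_t\ge\theta\pi_c\qquad\text{and}\qquad NB_z\ge\frac{\theta-1}{\theta+1}\left\{1-\exp\left(-L\theta^{1-m}/4\right)\right\}.$$

*(ii) There is a distribution $\mu$ with $S(K_\mu)\le2\log(L+1)/m$.*

*(iii) We have $\min_\mu S_{\rm ind}(K_\mu)=v_L$, where $v_0=0$ and*
$$v_{n+1}=v_n+\frac{1-v_n}{4(1+R_n+\dots+R_n^{m-1})},\qquad R_n=\frac{1+v_n}{1-v_n}.$$

Take $\theta=(L+1)^{1/m}$, so that $L\theta^{1-m}\ge\theta/2$. Since an infimum is at most an average, (i) and (ii) give
$$(1-e^{-\theta/8})\tanh\frac{\log(L+1)}{2m}\ \le\ \sup_{\mathcal N}\inf_{z\in\mathcal Z}NB_z\ \le\ \inf_\mu S(K_\mu)\ \le\ \min\left\{1,\frac{2\log(L+1)}m\right\}.$$
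Both approaches therefore have a worst case of order $\min\{1,\log(L+1)/m\}$. For fixed $m$, both worst cases tend to one as $L\to\infty$.

## 3 A Minimax Score and Its IPCW Adjustment

We now consider general scores. Call a pair $(x,y)$ *clear* if
$$\big|\,|x_l-y_l|-\zeta_l\,\big|\ge m\varepsilon_l,\qquad l=1,\dots,L.$$
Let $\mathcal K_m$ be the set of scores that equal $W_\zeta(x-y)$ on every clear pair. On other pairs, these scores need not be hierarchical and need not depend on $x-y$ alone. Every $K_\mu$ of Section 2.2 belongs to $\mathcal K_m$.

We propose to keep the margins fixed and to average over a symmetric set of offsets, added to all endpoints at once after truncation:
$$K^*(x,y)=\frac1m\sum_{j=1}^mW_\zeta(x-y+u^j),\qquad u^j=(2j-m-1)\varepsilon. \tag{5}$$
Let $B_0$ be the value of (2) obtained by taking $k_l=2$ when $\varepsilon_l>0$ and $k_l=1$ when $\varepsilon_l=0$.

**Theorem 3.** *Let $m\ge1$ be an integer. Assume that (1) holds with $m\varepsilon$ in place of $\varepsilon$, and that $\tau\ge3(\zeta_l+m\varepsilon_l)$ for all $l$. Then $K^*\in\mathcal K_m$ and*
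$$\frac{B_0}m\ \le\ \inf_{K\in\mathcal K_m}S(K)\ \le\ S(K^*)\ \le\ \frac{B(m\varepsilon)}m\ <\ \frac1m.$$
*If also $3m\varepsilon_l\le\zeta_l$ for all $l$, then $K^*$ is minimax and $S(K^*)=B_0/m$. In particular, under (4),*
$$\min_{K\in\mathcal K_m}S(K)=\frac1m\left(1-\frac3{2^{L+1}}\right).$$

Under (4), the worst case of the estimand in [5] can thus be reduced by a factor of $m$ within $\mathcal K_m$, and by no more.

The win probabilities $\pi_t^*$ and $\pi_c^*$ associated with $K^*$ are the averages over $j$ of $P\{W_\zeta(X-Y+u^j)=\pm1\}$. They can be estimated by the inclusion–exclusion method of [5].

As in that paper, let each patient have one censoring time, $C^{(t)}$ or $C^{(c)}$, independent of the event times. Assume that the survival functions $G^{(t)}$ and $G^{(c)}$ of these times are continuous on $\mathbb R$ and positive at $\tau$. Write $\widetilde X_r=X_r\wedge C^{(t)}$, $\widetilde Y_r=Y_r\wedge C^{(c)}$ and $\delta_r=I(Y_r\le C^{(c)})$. For an offset $u$, put $A_{r,1}(d)=I(d+u_r>\zeta_r)$ and $A_{r,-1}(d)=I(d+u_r\ge-\zeta_r)$. With $0/0=0$, define
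$$Q(u)=\sum_{l=1}^L\ \sum_{s\in\{-1,1\}^{l-1}\times\{1\}}\frac{\prod_{r<l}(-s_r)\ \prod_{r\le l}\delta_rA_{r,s_r}(\widetilde X_r-\widetilde Y_r)}{G^{(t)}\{\max_{r\le l}(\widetilde Y_r+s_r\zeta_r-u_r)\}\ G^{(c)}(\max_{r\le l}\widetilde Y_r)}.$$
Section S4 shows that $m^{-1}\sum_jQ(u^j)$ has mean $\pi_t^*$. To estimate $\pi_t^*$, average this quantity over all pairs, using Kaplan–Meier estimates of the censoring distributions. Exchanging the groups gives an estimate of $\pi_c^*$.

Each term has the general form whose U-statistic expansion is derived in Sections S2 and S3 of the supplement to [5]. Standard errors can therefore be computed as they are there; we prove no new asymptotic result.

**Remark 3** Theorem 3 controls the net benefit and the win odds. The win ratio can still be infinite when almost all pairs are tied. For $L=1$, a shift with $Y$ uniform on $\{0,\zeta-(m-1)\varepsilon\}$ has $\pi_t^*=1/(4m)$ and $\pi_c^*=0$.

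## 4 Numerical Studies

Table 1 evaluates the worst cases under (4) with $m=10$. This corresponds, for instance, to a margin of 60 days, a range of 40 to 80 days and a negligible gain of 2 days. The entries come from Theorems 1–3 and identity (S3); no simulation is involved.

**Table 1.** Largest net benefit that a negligible effect can produce ($m=10$).

| Dependence | Score | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ | $L\to\infty$ |
|---|---|---|---|---|---|---|---|
| Arbitrary | Fixed margins | 0.2500 | 0.6250 | 0.8125 | 0.9063 | 0.9531 | 1 |
| Arbitrary | $K^*$ | 0.0250 | 0.0625 | 0.0813 | 0.0906 | 0.0953 | 0.1 |
| Independent | Fixed margins | 0.2500 | 0.4375 | 0.5781 | 0.6836 | 0.7627 | 1 |
| Independent | Best $K_\mu$ | 0.0250 | 0.0443 | 0.0598 | 0.0727 | 0.0838 | 1 |
| Independent | $K^*$ | 0.0250 | 0.0438 | 0.0578 | 0.0684 | 0.0763 | 0.1 |

Fixed margins have a large worst case even with independent endpoints. With a few independent endpoints, optimal averaging over margins is almost as good as $K^*$. The two separate as $L$ grows.

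## 5 Example

Consider PFS as a single endpoint, with scans at times $h,2h,\dots$ and horizon $\tau=(n+\frac12)h$. Let $J_t$ and $J_c$ index the first scan showing progression in the two groups. Suppose that treatment has no effect, with $P(J_t>j)=P(J_c>j)=q^j$. In the treatment group, progression is dated $\varepsilon\in(0,h/2)$ after the scan. Thus $X=(J_th+\varepsilon)\wedge\tau$ and $Y=(J_ch)\wedge\tau$.

Take $\zeta=rh$ for an integer $0\le r<n$. Treatment wins exactly when $J_c\le n-r$ and $J_t\ge J_c+r$. It loses exactly when $J_t\le n-r$ and $J_c\ge J_t+r+1$. Summing the geometric series gives
$$\pi_t=\frac{q^r\{1-q^{2(n-r)}\}}{1+q},\qquad\pi_c=q\,\pi_t.$$
The win ratio is $1/q$ for every such margin and every such delay. Setting the margin equal to the scan interval leaves this artifact unchanged.

Let $h=60$ days, $\varepsilon=2$ days, $n=12$ and $q=2^{-1/4}$, so that median PFS is four scan intervals. With $\zeta=h$, we obtain $WR=1.19$ and $NB=0.071$. For comparison, the delayed treatment effect simulated in [5] has true win ratios of 1.17 to 1.20 at its shorter horizon.

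With $m=10$, the proposed score gives $\pi_t^*=0.411$ and $\pi_c^*=0.404$, a win ratio of 1.02. In this example a margin halfway between multiples of $h$ would also remove the artifact. That remedy relies on the regular schedule, whereas the bound for $K^*$ does not.

## 6 Discussion

We have obtained the exact worst case of the net benefit with equivalence margins under negligible effects, and the exact limit on its improvement under the conditions of Theorem 3. The results concern the estimand. They do not contradict the consistency results of [5], and neither a larger sample nor a more efficient censoring adjustment changes them.

Our extremal distributions cluster at distances close to the margin, as can happen with scheduled assessments. For a fixed control distribution and positive margins, the largest net benefit tends to zero with $\varepsilon$ if two patients differ by exactly a margin with probability zero.

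The worst case of $K^*$ is small but positive. To exclude a negligible effect, a lower confidence limit should therefore be compared with $S(K^*)$ rather than with zero. If only a one-sided test is wanted, one may subtract $\varepsilon$ from the truncated treatment times, although the resulting measure no longer treats the groups symmetrically.

Lastly, we have not determined the exact minimax constant when $m\varepsilon_l>\zeta_l/3$, where Theorem 3 gives only upper and lower bounds. The case of endpoint-specific values of $m$ also remains open.

---

# Supplementary Material

Throughout, $D=Y'-Y$, where $Y'$ is an independent copy of $Y$. Thus $D$ and $-D$ have the same distribution.

## S1 Proof of Theorem 1

### S1.1 Reduction to shifts

The function $W_\zeta$ is odd. It equals $-1$ if $d_1<-\zeta_1$, equals $1$ if $d_1>\zeta_1$, and otherwise equals the corresponding function of $d_2,\dots,d_L$. By induction on $L$, it is nondecreasing in each coordinate.

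Let $f$ be bounded, Borel and nondecreasing on $\mathbb R^L$. For a negligible effect, realize $(X,Y')$ independently of $Y$ with $X\le Y'+\varepsilon$. Then
$$Ef(X-Y)\le Ef(D+\varepsilon),\qquad\text{with equality for a shift.} \tag{S1}$$

Define the even function
$$\phi_\zeta(d)=\tfrac12\{W_\zeta(d+\varepsilon)-W_\zeta(d-\varepsilon)\}\in\{0,\tfrac12,1\}.$$
By symmetry of $D$, we have $EW_\zeta(D+\varepsilon)=E\phi_\zeta(D)\ge0$.

Write $a_l=\zeta_l-\varepsilon_l\ge0$ and $b_l=\zeta_l+\varepsilon_l$, so that $b_l\le k_la_l$. Two facts follow from the definition of $W_\zeta$:

- (F1) If $|d_1|>b_1$, then $\phi_\zeta(d)=0$.
- (F2) If $|d_1|\le a_1$, then $\phi_\zeta(d)$ equals the corresponding function of $d_2,\dots,d_L$, which is $0$ when $L=1$. In particular, $\phi_\zeta(0)=0$.

### S1.2 Upper bounds

**Lemma S1.** *For any distribution of $Y$ on $\mathbb R^L$,*
$$E\phi_\zeta(D)\le1-\frac{k_L+1}{2k_1\cdots k_L},\qquad P\{\phi_\zeta(D)=1\}\le1-\frac1{k_1\cdots k_{L-1}}.$$

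*Proof.* Let $c$ be either $1-\phi_\zeta$ or $I(\phi_\zeta<1)$. Put $\kappa=(k_L+1)/(2k_L)$ in the first case and $\kappa=1$ in the second. We show by induction on $L$, allowing $\varepsilon=0$, that every finitely supported distribution $p$ satisfies
$$\mathcal E(p):=\sum_{x,y}p_xp_y\,c(x-y)\ge\frac{\kappa}{k_1\cdots k_{L-1}}.$$

Among the distributions on a given finite set that minimize $\mathcal E$, choose one with the smallest support. Suppose that two distinct support points satisfy $c(x-y)=1$. When mass $t$ is moved from $y$ to $x$, the coefficient of $t^2$ in $\mathcal E$ is $2c(0)-2c(x-y)=0$. Hence $\mathcal E$ is affine in $t\in[-p_x,p_y]$. It has an interior minimum, so it is constant. One of the two points can then be removed, a contradiction.

By (F1), the first coordinates of the support therefore lie in an interval of length $b_1\le k_1a_1$. Partition the support into $k_1$ classes, possibly empty, within which the first coordinates differ by at most $a_1$. Their masses $P_j$ satisfy $\sum_jP_j^2\ge1/k_1$.

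Suppose $L=1$. Then $\phi_\zeta(d)=1$ would require both $d>a_1$ and $d<-a_1$, which is impossible. In the second case this gives $c\equiv1$. In the first case, $c\ge\frac12$ everywhere and $c=1$ within classes, so $\mathcal E(p)\ge\frac12+\frac12\sum_jP_j^2\ge\kappa$.

Suppose $L>1$. Discard the nonnegative terms between classes, and apply (F2) and the induction hypothesis within each class. This gives
$$\mathcal E(p)\ge\sum_jP_j^2\,\frac{\kappa}{k_2\cdots k_{L-1}}\ge\frac{\kappa}{k_1\cdots k_{L-1}}.$$

For a general distribution, apply this inequality to the empirical distribution of $n$ independent copies of $Y$. The expectation of the left side is $n^{-1}+(1-n^{-1})Ec(D)$. Letting $n\to\infty$ completes the proof. ∎

The first inequality of the lemma and (S1) give the upper bound in (i). The second gives the upper bound in (iii), because
$$\pi_t\le\tfrac12P\{W_\zeta(D+\varepsilon)=1\}+\tfrac12P\{W_\zeta(D-\varepsilon)=-1\}\le\tfrac12+\tfrac12P\{\phi_\zeta(D)=1\}.$$

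### S1.3 Extremal distributions

Choose $s_l>a_l$ so close to $a_l$ that
$$(k_l-1)s_l\le b_l\qquad\text{and}\qquad(k_{l-1}k_l-1)s_l+\varepsilon_l\le\tau.$$
This is possible by the definition of $k_l$ and by (3). For $i\in\prod_{l=1}^L\{0,\dots,k_l-1\}$, with $i_0=0$, set
$$y_l(i)=s_l\{i_l+k_l(k_{l-1}-1-i_{l-1})\}.$$
Let $Y=y(i)$ with $i$ uniform, and let $X$ be distributed as $Y+\varepsilon$. Both lie in $[0,\tau]^L$.

Suppose that $i$ and $i'$ first differ at position $l$, with $i_l>i_l'$, and put $d=y(i)-y(i')$. Then $d_r=0$ for $r<l$, and $a_l<d_l\le b_l$. If $l<L$, also $d_{l+1}\le-s_{l+1}<-a_{l+1}$.

A treated patient of type $i$ therefore beats a control of type $i'$ on endpoint $l$. A treated patient of type $i'$ ties a control of type $i$ on endpoints $1,\dots,l$, and wins on endpoint $l+1$ if $l<L$. Equal types tie. Hence $\pi_c=0$ and
$$\pi_t=1-\frac1M+\frac1{2M}\left(1-\frac1{k_L}\right)=B(\varepsilon).$$
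This completes (i).

For (iii), replace $k_L$ in the construction by an integer $n$, take $s_L>b_L$, and let $\tau$ be large enough to contain all the points. Types that first differ at $L$ now give one win and one loss, and the other comparisons are unchanged. The tie probability is $1/(Mn)$, and $\pi_t=1-1/M+(1-1/n)/(2M)$. Let $n\to\infty$.

### S1.4 Independent endpoints

Let $Y$ have independent coordinates and let $z\ge\varepsilon$ be margins. Put $V=EW_z(D+\varepsilon)$. Let $V'\ge0$ be the same quantity for endpoints $2,\dots,L$, with $V'=0$ if $L=1$. Define
$$\alpha=P(z_1-\varepsilon_1<|D_1|\le z_1+\varepsilon_1),\qquad\gamma=P(|D_1|>z_1+\varepsilon_1).$$
The first endpoint gives a win with probability $(\alpha+\gamma)/2$ and a loss with probability $\gamma/2$. Therefore
$$V=\frac\alpha2+\left(1-\frac\alpha2-\gamma\right)V'. \tag{S2}$$

It follows that $1-V\ge(1-\alpha/2)(1-V')$. For $z=\zeta$, Lemma S1 with one endpoint gives $\alpha\le1-1/k_1$. Induction and (S1) prove the bound in (ii).

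If each $Y_l$ is uniform on $\{0,s_l,\dots,(k_l-1)s_l\}$, then $\gamma=0$ and $\alpha=1-1/k_l$ at step $l$, so equality holds. ∎

## S2 Proof of Theorem 2

For $j=1,\dots,m$, let
$$g_{l,j}=\zeta_l+(2j-m-1)\varepsilon_l,\qquad \mathcal I_{l,j}=[g_{l,j}-\varepsilon_l,\ g_{l,j}+\varepsilon_l).$$
For $z\in\mathcal Z$, each $z_l$ lies in exactly one $\mathcal I_{l,j}$, and $z_l>2m\varepsilon_l$ by (4). All shifts below are supported in $[0,\tau]^L$, because $g_{l,m}+\varepsilon_l\le\tau$.

*Part (i).* Let the $Y_l$ be independent. With probability $\frac12$ set $Y_l=0$. Otherwise set $Y_l=g_{l,J_l}$, where $J_l\in\{1,\dots,m\}$ and $P(J_l\ge j)=\theta^{1-j}$ for $j\le m$. Consider the corresponding shift, and suppose that $z_l\in\mathcal I_{l,j}$.

If $Y_l'$ and $Y_l$ are both zero or both nonzero, then $|D_l+\varepsilon_l|<2m\varepsilon_l<z_l$, which is a tie. If $D_l=g_{l,i}$, endpoint $l$ gives a win when $i\ge j$ and a tie otherwise. If $D_l=-g_{l,i}$, it gives a loss when $i>j$ and a tie otherwise.

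Given that endpoint $l$ is reached, its win probability is thus $\theta^{1-j}/4$ and its loss probability is at most $\theta^{-j}/4$. Summing over $l$ gives $\pi_t\ge\theta\pi_c$. Also,
$$1-\pi_t-\pi_c\le(1-\theta^{1-m}/4)^L\le\exp(-L\theta^{1-m}/4).$$
The claim follows from $\pi_t-\pi_c\ge\frac{\theta-1}{\theta+1}(\pi_t+\pi_c)$.

*Part (ii).* Put $\theta=(L+1)^{1/m}$. Let $\mu$ be the distribution of independent margins $Z_l\in\{g_{l,1},\dots,g_{l,m}\}$ with $P(Z_l\le g_{l,j})=(\theta^j-1)/L$.

Fix $d$, and let $q_l=P(Z_l<|d_l|+\varepsilon_l)$. By (F1) and (F2), $\phi_Z(d)=0$ unless there is a first index $l$ with $Z_l<|d_l|+\varepsilon_l$ and this index also satisfies $Z_l\ge|d_l|-\varepsilon_l$.

The interval $[|d_l|-\varepsilon_l,|d_l|+\varepsilon_l)$ contains at most one point $g_{l,j}$. If it contains one, then $q_l=(\theta^j-1)/L$, and that point has probability $(1-\theta^{-1})(q_l+1/L)$. Hence
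$$E\phi_Z(d)\le(1-\theta^{-1})\sum_{l=1}^L\left(q_l+\frac1L\right)\prod_{r<l}(1-q_r)\le2(1-\theta^{-1})\le\frac{2\log(L+1)}m.$$
Integrate over $d=D$ and apply (S1).

*Part (iii).* Both directions use induction on $L$, starting from the empty comparison, whose value is $v_0=0$. The recursion gives $0\le v_n<1$. Write $v=v_{L-1}$, $R=R_{L-1}$ and $\Sigma=1+R+\dots+R^{m-1}$.

For the lower bound, we show that for any distribution of $Z$ on $\mathcal Z$, there are independent $Y_l$, each uniform on some $\{0,g_{l,j}\}$, with $EW_Z(D+\varepsilon)\ge v_L$.

Let $H_j=P(Z_1\in\mathcal I_{1,1}\cup\dots\cup\mathcal I_{1,j})$, with $H_0=0$, and let $h_j=H_j-H_{j-1}$. Since
$$\sum_{j=1}^mR^{m-j}(H_j-RH_{j-1})=H_m=1,$$
some $j$ satisfies $H_j-RH_{j-1}\ge1/\Sigma$. Take $Y_1$ uniform on $\{0,g_{1,j}\}$. Given $Z=z$, equation (S2) reads
$$V=\tfrac14I(z_1\in\mathcal I_{1,j})+\omega(z_1)\,V'(z_2,\dots,z_L),$$
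where $\omega$ equals $\frac12$ below $\mathcal I_{1,j}$, $\frac34$ on it, and $1$ above it.

Apply the induction hypothesis to the distribution of $(Z_2,\dots,Z_L)$ reweighted by $\omega(Z_1)/E\omega(Z_1)$. This yields $Y_2,\dots,Y_L$ with $E(\omega V')\ge vE\omega$. Consequently,
$$EV\ge\frac{h_j}4+v\left(1-\frac{h_j}4-\frac{H_{j-1}}2\right)=v+\frac{1-v}4(H_j-RH_{j-1})\ge v_L.$$

For the upper bound, suppose that $(Z_2,\dots,Z_L)$ guarantees $EV'\le v$ for all independent $Y_2,\dots,Y_L$. Independently, choose $Z_1\in\{g_{1,1},\dots,g_{1,m}\}$ with
$$P(Z_1\le g_{1,j})=(1+R+\dots+R^{j-1})/\Sigma.$$
The coefficient of $V'$ in (S2) is nonnegative, so averaging over $Z$ gives
$$EV\le v+\frac{1-v}2E\{\alpha-(R-1)\gamma\}=v+\frac{1-v}2E\psi(|D_1|),$$
where $\psi(r)=P(Z_1<r+\varepsilon_1)-R\,P(Z_1<r-\varepsilon_1)$.

The function $\psi$ equals $1/\Sigma$ on $(\zeta_1-m\varepsilon_1,\zeta_1+m\varepsilon_1]$. It is $0$ below this interval and $1-R\le0$ above it. Apply Lemma S1 to one endpoint with gain $m\varepsilon_1$, for which $k_1=2$ by (4). It shows that $|D_1|$ falls in this interval with probability at most $\frac12$. Thus $EV\le v+(1-v)/(4\Sigma)=v_L$, and (S1) completes the proof. ∎

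## S3 Proof of Theorem 3

### S3.1 Upper bound

The offsets in (5) are symmetric about zero, and $W_\zeta$ is odd and nondecreasing. Hence $K^*$ is a score. Since $|u_l^j|\le(m-1)\varepsilon_l$, no offset changes the verdict on any endpoint of a clear pair. Thus $K^*\in\mathcal K_m$.

The function $\beta(t)=EW_\zeta(D+t\varepsilon)$ is odd, by symmetry of $D$. The numbers $2j-m$, $j=1,\dots,m-1$, are symmetric about zero. By (S1),
$$EK^*(X,Y)\le\frac1m\sum_{j=1}^m\beta(2j-m)=\frac1m\,EW_\zeta(D+m\varepsilon), \tag{S3}$$
with equality for a shift. Lemma S1 with $m\varepsilon$ in place of $\varepsilon$ gives $S(K^*)\le B(m\varepsilon)/m$.

### S3.2 Lower bound

Fix $K\in\mathcal K_m$. We construct $m$ shifts whose net benefits under $K$ add up to at least $B_0$.

Let $\sigma_1,\dots,\sigma_L$ be independent, with $\sigma_l$ uniform on $\{-1,1\}$ if $\varepsilon_l>0$ and $\sigma_l=0$ otherwise. Put $\sigma_0=0$, and let $\sigma'$ be an independent copy of $\sigma$. For $j=0,\dots,m$, define
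$$y_l^j(\sigma)=\frac\tau2+\frac{\sigma_l}2\{\zeta_l+(2j-m)\varepsilon_l\}-\frac\tau3\sigma_{l-1}.$$
These points lie in $[0,\tau]^L$, because $\zeta_l+m\varepsilon_l\le\tau/3$.

For $j\ge1$, let $\underline y^j(\sigma)$ and $\overline y^j(\sigma)$ be the coordinatewise minimum and maximum of $y^{j-1}(\sigma)$ and $y^j(\sigma)$. Then $\overline y^j=\underline y^j+\varepsilon$, so $X=\overline y^j(\sigma)$ and $Y=\underline y^j(\sigma')$ form a shift.

Write $\sigma\succ\sigma'$ for strict lexicographic order. The terms with $\sigma=\sigma'$ contribute a nonnegative amount to $EK(X,Y)$, since $K(y+\varepsilon,y)\ge K(y,y)=0$. Pairing the other terms and using antisymmetry, and then monotonicity, gives
$$\begin{aligned}
S(K)&\ge E\Big[I(\sigma\succ\sigma')\big\{K(\overline y^j(\sigma),\underline y^j(\sigma'))-K(\underline y^j(\sigma),\overline y^j(\sigma'))\big\}\Big]\\
&\ge E\Big[I(\sigma\succ\sigma')\big\{K(y^j(\sigma),y^j(\sigma'))-K(y^{j-1}(\sigma),y^{j-1}(\sigma'))\big\}\Big].
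\end{aligned}$$
The sum over $j=1,\dots,m$ telescopes:
$$mS(K)\ge E\Big[I(\sigma\succ\sigma')\big\{K(y^m(\sigma),y^m(\sigma'))-K(y^0(\sigma),y^0(\sigma'))\big\}\Big]. \tag{S4}$$

All pairs in (S4) are clear. To see this, let $j\in\{0,m\}$ and $d=y^j(\sigma)-y^j(\sigma')$.

- If $\sigma_{r-1}=\sigma_{r-1}'$, then $|d_r|\in\{0,\ \zeta_r-m\varepsilon_r,\ \zeta_r+m\varepsilon_r\}$.
- If $\sigma_{r-1}\ne\sigma_{r-1}'$, then $|d_r|\ge\tau/3\ge\zeta_r+m\varepsilon_r$, and $d_r$ has the sign of $\sigma_{r-1}'-\sigma_{r-1}$. Moreover $|d_r|>\zeta_r$, since $|d_r|=2\tau/3$ when $\varepsilon_r=0$.

Hence $K$ agrees with $W_\zeta$ on these pairs.

Suppose that $\sigma\succ\sigma'$ and that they first differ at position $l$. Then $d_r=0$ for $r<l$. For $j=m$, we have $d_l=\zeta_l+m\varepsilon_l$, so the score is $1$. For $j=0$, endpoint $l$ is tied. The score is then $-1$ if $l<L$, by the second case above with $r=l+1$, and it is $0$ if $l=L$.

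Let $\lambda$ be the first position at which $\sigma$ and $\sigma'$ differ, with $\lambda=\infty$ if they are equal. The two orders are equally likely, so the right side of (S4) equals
$$P(\lambda<L)+\tfrac12P(\lambda=L)=1-\frac1{k_1\cdots k_{L-1}}+\frac{1-1/k_L}{2k_1\cdots k_{L-1}}=B_0,$$
where here $k_l=2$ if $\varepsilon_l>0$ and $k_l=1$ otherwise. Thus $S(K)\ge B_0/m$.

Finally, if $3m\varepsilon_l\le\zeta_l$ for all $l$, then $B(m\varepsilon)=B_0$, so the upper and lower bounds coincide. ∎

## S4 Unbiasedness of the IPCW Kernel

After the offset $u$, the indicator of a tie on endpoint $r$ is $A_{r,-1}-A_{r,1}$. Expanding the product of these indicators gives
$$I\{W_\zeta(X-Y+u)=1\}=\sum_{l=1}^L\ \sum_{s\in\{-1,1\}^{l-1}\times\{1\}}\ \prod_{r<l}(-s_r)\prod_{r\le l}A_{r,s_r}(X_r-Y_r).$$
Since the censoring distributions are continuous, almost surely
$$\prod_{r\le l}\delta_rA_{r,s_r}(\widetilde X_r-\widetilde Y_r)=I\Big\{C^{(t)}>\max_{r\le l}(Y_r+s_r\zeta_r-u_r)\Big\}\,I\Big\{C^{(c)}>\max_{r\le l}Y_r\Big\}\prod_{r\le l}A_{r,s_r}(X_r-Y_r).$$
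When the last product is nonzero, both maxima are at most $\tau$, so the corresponding censoring probabilities are positive. Given $(X,Y)$, the expectation of the two censoring indicators cancels the denominator in $Q(u)$. Therefore
$$E\{Q(u)\mid X,Y\}=I\{W_\zeta(X-Y+u)=1\}.$$
Averaging over $u^1,\dots,u^m$ and taking expectations gives $\pi_t^*$. ∎
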